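\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cQ}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cSym}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
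\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{An undecidable existence problem for a class of differential Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential Riccati equations (DREs) with constant coefficients are considered with regard to the existence of at least one symmetric solution that has no finite escape. Such a solution is required in the construction of the max-plus fundamental solution of Dower and Zhang. When either the quadratic or the constant coefficient is semidefinite, its existence is equivalent to a frequency domain test, which is decidable for rational data. Without a sign condition, existence is shown to be undecidable. This holds for integer coefficients in one fixed (large) dimension, with two negative eigenvalues in the quadratic coefficient and one in the constant coefficient, and with the initial condition free to range over all symmetric matrices. The proof is a reduction from Hilbert's tenth problem. It employs a resonant five dimensional DRE that has zero rotation number, although all of its symmetric solutions escape.
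\end{abstract}

\section{INTRODUCTION}

Linear quadratic optimal control problems and games lead to differential Riccati equations (DREs) of the form
\begin{align}
\dot P_t = A'P_t + P_tA + P_tRP_t + Q,
\label{eq:DRE}
\end{align}
with constant coefficients $A\in\R^{n\times n}$ and $R,Q\in\cSym^{n\times n}$. Each initial condition
\begin{align}
P_0 = M\in\cSym^{n\times n}
\label{eq:IC}
\end{align}
determines a solution on a maximal interval $[0,t^*(M))$. DRE \eqref{eq:DRE} is called {\em globally solvable} here if $t^*(M)=+\infty$ for at least one $M\in\cSym^{n\times n}$.

Global solvability is the starting point of the max-plus primal space fundamental solution of Dower and Zhang \cite{DZ}, which complements that of McEneaney \cite{McE}. For $R=BB'$, $Q=C'C$, and $(A,B)$ controllable, an invertible $M$ with $t^*(M)=+\infty$ is assumed \cite[Assumption 3.1]{DZ}. It is used to represent all solutions initialized above $M$, and to detect their finite escape by a single matrix inequality. A stabilizing solution of the algebraic Riccati equation is shown to supply such an $M$ \cite[Lemma 3.4]{DZ}. This raises the question of how far that sufficient condition can be improved, and for which coefficients the assumption can be checked at all.

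Finite escape and the phase portrait of \eqref{eq:DRE} have been studied extensively, see \cite{Mar,Sas,CP,Sha,FJS}. For controllable problems with semidefinite $R$, frequency domain and spectral criteria are classical \cite{Wil,ARS}. In the negative direction, finite escape of a given trajectory of a general polynomial differential equation is undecidable \cite{GBC}, and undecidability of stability for polynomial vector fields has recently been established \cite{Kor,SLL}. For discrete time linear dynamics, Hilbert's tenth problem has been encoded by restricting the initial state to the integers \cite{XZ}, or to a semialgebraic set designed for the purpose \cite{KKOW}. These results do not apply to \eqref{eq:DRE}, \eqref{eq:IC}. Its solutions are given by a matrix exponential, its escape set is fixed, and its initial condition is unrestricted.

In this paper, global solvability of \eqref{eq:DRE} is shown to be undecidable (Theorem \ref{thm:main}). The DREs constructed have integer coefficients and a fixed dimension, and $R$ and $Q$ are invertible, with two negative eigenvalues and one negative eigenvalue respectively. For comparison, it is also shown that global solvability is decidable whenever $R$ or $Q$ is semidefinite (Theorem \ref{thm:test}). The number of negative eigenvalues in the construction is therefore minimal for $Q$, and within one of minimal for $R$. Sinusoids were used to encode integers by Richardson \cite{Ric}, and Diophantine approximation was related to eventual positivity by Ouaknine and Worrell \cite{OW}. Both ideas inform one of the three components employed here.

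The paper is arranged as follows. Section \ref{sec:test} restates global solvability in symplectic terms, and gives the frequency domain test. The reduction is developed in Section \ref{sec:main}, two small examples appear in Section \ref{sec:example}, and Section \ref{sec:conc} concludes. The supporting results are proved in the appendices.

Throughout, $\N$ denotes the positive integers, and $\cSym^{n\times n}$ the real symmetric $n\times n$ matrices. A prime denotes transposition without conjugation, and $\adj$ the adjugate. For a Hermitian matrix, $\sig$ is the number of positive eigenvalues less the number of negative ones. The relation $f\asymp g$ means that $f=O(g)$ and $g=O(f)$.

\section{A FREQUENCY DOMAIN TEST}
\label{sec:test}

Associated with \eqref{eq:DRE} are the matrices
\begin{align*}
\cH\doteq\begin{bmatrix}-A&-R\\ Q&A'\end{bmatrix},\quad
J\doteq\begin{bmatrix}0&I\\-I&0\end{bmatrix},\quad
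\Sigma_t\doteq\exp(\cH t).
\end{align*}
A subspace of $\R^{2n}$ is {\em Lagrangian} if it has dimension $n$ and the skew form defined by $J$ vanishes on it. When $\R^{2n}$ is identified with $\C^n$, these are the subspaces $U\R^n$ with $U$ unitary. Those transversal to $\sV\doteq\{0\}\times\R^n$ are the graphs of symmetric matrices. The symplectic fundamental solution $\Sigma_t$ maps the graph of $M$ to that of $P_t$, and $t^*(M)$ is the first time at which transversality to $\sV$ is lost \cite{Mar,Sha}. By time invariance, \eqref{eq:DRE} is globally solvable if and only if some Lagrangian subspace $\sL$ satisfies
\begin{align}
\Sigma_t\sL\cap\sV=\{0\}\quad\text{for all sufficiently large }t.
\label{eq:eventual}
\end{align}

For $\varpi\in\R$, define the Hermitian matrix
\begin{align*}
\Pi_\varpi\doteq J(\cH+i\varpi I)
=\begin{bmatrix}Q&A'+i\varpi I\\ A-i\varpi I&R\end{bmatrix}.
\end{align*}

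\begin{theorem}
\label{thm:test}
The following hold for DRE \eqref{eq:DRE}.
\begin{enumerate}[1)]
\item Global solvability implies that $\int_0^\infty\sig\Pi_\varpi\,d\varpi=0$.
\item If $\sig\Pi_\varpi=0$ for almost all $\varpi>0$, then $t^*(M)=+\infty$ for some invertible $M\in\cSym^{n\times n}$.
\item If $R$ or $Q$ is semidefinite, then the condition in 2) is equivalent to global solvability, which is consequently decidable for rational $A,R,Q$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:test}.
\end{IEEEproof}

The integral in 1) is a multiple of the classical rotation number of $\cH$, cf.\ \cite{JN}, and the proof uses standard tools. The role of Theorem \ref{thm:test} is to locate the remaining difficulty. It leaves unresolved only the {\em resonant} DREs, for which $\sig\Pi_\varpi$ takes both signs and integrates to zero.

\section{UNDECIDABILITY OF GLOBAL SOLVABILITY}
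\label{sec:main}

The reduction has three components. The first is a resonant oscillator, all of whose solutions escape unless a scalar coupling is sufficiently strong. The second is a pair of signals that encodes a Diophantine equation. The third is an auxiliary quadratic form, which can keep the coupling strong only by generating those signals.

\subsection{Resonant oscillator}

Let $\omega_1,\omega_2,\omega_3$ denote the eigenvalues of
\begin{align}
\Omega_0\doteq\begin{bmatrix}-7&1&1\\1&1&0\\1&0&2\end{bmatrix},
\label{eq:Omega0}
\end{align}
and let $\omega_4\doteq2+\sqrt2$, $\omega_5\doteq2-\sqrt2$. The matrix $\Omega\doteq\diag(\omega)$ is invertible, with zero trace and one negative eigenvalue. The phase vector $\omega t$ lies in the torus
\begin{align*}
\T\doteq\{\theta\in(\R/2\pi\Z)^5\mid\theta_1+\dots+\theta_5=0\}.
\end{align*}
For any complex matrix $U$ with five rows, write $U_\theta\doteq e^{i\diag(\theta)}U$. With $\beta\doteq(0,0,0,1,1)'$ and $U\in\C^{5\times5}$ unitary, define functions on $\T$ by
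\begin{align*}
D_U(\theta)\doteq\det\im U_\theta,\quad
E_U(\theta)\doteq\det\begin{bmatrix}\im U_\theta&\beta\\ \beta'\re U_\theta&0\end{bmatrix}.
\end{align*}

\begin{lemma}
\label{lem:osc}
The following properties hold.
\begin{enumerate}[1)]
\item The curve $(\omega t,\sqrt3\,t,\sqrt6\,t)$, $t\ge t_0$, is dense in $\T\times(\R/2\pi\Z)^2$ for every $t_0$.
\item For every unitary $U$, $D_U$ takes both positive and negative values on $\T$.
\item There exist a unitary $U_\star$ and $c>0$ such that $|E_{U_\star}(\omega t)|\ge c\,t^{-10}$ for all large $t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:osc}.
\end{IEEEproof}

As the unitary group is compact, there is a rational $\epsilon_0>0$ such that $D_U+gE_U$ takes both signs for every $U$ and every $|g|\le\epsilon_0$. This absolute constant is fixed from here on. These functions form a compact set that omits zero, so that
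\begin{align}
\sC\doteq\{\alpha(D_U+gE_U)\mid\alpha\in\R,\ |g|\le\epsilon_0,\ U\text{ unitary}\}
\label{eq:cone}
\end{align}
is closed. Every nonzero element of $\sC$ takes both signs.

\subsection{Diophantine signals}

Define signals of {\em type} $k\in\{0,3,6\}$ by
\begin{align*}
\sigma_0(t)\doteq t,\qquad
\sigma_k(t)\doteq\frac{\sin(2\sqrt k\,t)}{2\sqrt k},\quad k\in\{3,6\}.
\end{align*}
Given types $k_1,\dots,k_d$, a polynomial $F$ in $d$ variables, and a vector of shifts $s\in\R^d$, write
\begin{align*}
F_s(t)\doteq F(\sigma_{k_1}(t+s_1),\dots,\sigma_{k_d}(t+s_d)).
\end{align*}

\begin{lemma}
\label{lem:signals}
Let $\cP$ be an integer polynomial in $K$ variables, of degree at most $K$. Types $k_1,\dots,k_d$ and rational polynomials $F,G$ can be computed with the following properties. The types, and a bound on the degrees, depend only on $K$.
\begin{enumerate}[1)]
\item If $\cP$ has a zero in $\N^K$, then there exist $s\in\R^d$ and $c>0$ such that, for all large $t$,
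\begin{align*}
F_s(t)^2\ge c\,t^{12}(1+|G_s(t)|).
\end{align*}
\item Otherwise, for every $s\in\R^d$, there exist sequences $t_m\to\infty$ and $\ell_m\to0$ with $\ell_m\ge t_m^{-200}$, and times
\begin{align*}
t_{m,j}=t_m+\ell_m(\sqrt{2j}+o(1)),\qquad 1\le j\le32,
\end{align*}
at which $F_s(t_{m,j})=0$ and $(-1)^jG_s(t_{m,j})\ge\frac12$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:signals}.
\end{IEEEproof}

Both properties concern large times only. This is required by \eqref{eq:eventual}, which disregards every bounded time interval.

\subsection{Auxiliary quadratic form}

Given $\Lambda,N,W\in\R^{\bar n\times\bar n}$, $b\in\R^{\bar n}$, and $X\in\R^{\bar n\times r}$ of rank $r$, define
\begin{equation}
\begin{gathered}
X_{t,\tau}\doteq e^{-\Lambda t}e^{N\tau}X,\qquad
\Gamma\doteq X_{t,\tau}'WX_{t,\tau},\\
\sd(t,\tau)\doteq\det\Gamma,\quad
\se(t,\tau)\doteq b'X_{t,\tau}\adj(\Gamma)X_{t,\tau}'b,
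\end{gathered}
\label{eq:de}
\end{equation}
with $\sd\doteq1$ and $\se\doteq0$ if $r=0$. The ratio $\se/\sd$ will be the coupling seen by the oscillator. The two time variables separate exponential decay from oscillation and polynomial growth.

\begin{lemma}
\label{lem:form}
From types $k_1,\dots,k_d$ and rational polynomials $F,G$, rational $\Lambda,N,W,b$ can be computed with the following properties. The dimension $\bar n$ depends only on the types and on a given bound for the degrees.
\begin{enumerate}[1)]
\item $\Lambda$ is diagonal, nonnegative, and commutes with $N$. The spectrum of $N$ lies in $i(\sqrt3\,\Z+\sqrt6\,\Z)$. $W$ is symmetric and invertible, with one negative eigenvalue.
\item Every $X$ satisfies at least one of the following:
\begin{enumerate}[(a)]
\item $b'X_{t,\tau}=0$ for all $t,\tau$;
\item for a dense set of $\tau\in\R$, $\sd(\cdot,\tau)\not\equiv0$ and $\limsup_{t\to\infty}|\se/\sd|\le\epsilon_0$;
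\item there exist $s\in\R^d$, $\lambda\le2\tr\Lambda$, nonzero $\alpha_1,\alpha_2\in\R$, and a positive function $\gamma$ with $1/\gamma$ polynomially bounded, such that for every $\tau\in\R$,
\begin{align*}
\lim_{t\to\infty}e^{\lambda t}(\sd,\se)
=\gamma(\tau)\,(\alpha_1G_s(\tau),\,\alpha_2F_s(\tau)^2).
\end{align*}
\end{enumerate}
\item For every $s\in\R^d$, some $X$ with $r=1$ satisfies (c) with that $s$ and with $\gamma\equiv1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:form}.
\end{IEEEproof}

These properties persist if $b$ is multiplied by a rational number in $(0,1]$.

\subsection{Recipe}
\label{ssec:recipe}

Given $\cP$, a DRE of dimension $n=5+\bar n$ is obtained as follows.
\begin{enumerate}[1)]
\item {\em (Components)} Apply Lemma \ref{lem:signals}, and then Lemma \ref{lem:form}.

\item {\em (Dynamics)} Select a rational $\rho>2\tr\Lambda$ so large that, with $\hat A\doteq\rho I+N-\Lambda$, the matrix $\hat A+\hat A'$ is positive definite and $W\hat A+\hat A'W$ has the inertia of $W$. For $v\in\C^5$ and $\xi,\eta\in\R^{\bar n}$, let
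\begin{align}
\dot v=i\Omega v,\qquad\dot\xi=\hat A\xi,\qquad\dot\eta=-\hat A'\eta.
\label{eq:flow}
\end{align}
This system is Hamiltonian in the canonical coordinates $(\re v,\xi;\im v,\eta)$. The quadratic form corresponding to $J\cH$ is $\mathfrak h\doteq\bar v'\Omega v-2\eta'\hat A\xi$.

\item {\em (Subspaces)} With a rational $\varsigma>\|W\|$, define two transversal Lagrangian subspaces by
\begin{equation}
\begin{aligned}
\sV:\ \ &\im v+\beta b'\xi=0,\\
&\eta+b\beta'\re v+W\xi=0;\\
\sW:\ \ &\re v=0,\quad\eta+\varsigma\xi=0.
\end{aligned}
\label{eq:V}
\end{equation}
The restriction $\mathfrak h|_\sW$ has matrix $\diag(\Omega,\varsigma(\hat A+\hat A'))$. For $b=0$, $\mathfrak h|_\sV$ has matrix $\diag(\Omega,W\hat A+\hat A'W)$. Scale $b$ down until $\mathfrak h|_\sV$ has the inertia of this last matrix.

\item {\em (Rational coordinates)} Let $O$ be orthogonal with $O'\diag(\omega_1,\omega_2,\omega_3)O=\Omega_0$, and let
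\begin{align*}
\mathsf T\doteq\diag\left(O,\begin{bmatrix}1&\sqrt2\\1&-\sqrt2\end{bmatrix}\right).
\end{align*}
Then $\mathsf T'\Omega\mathsf T$, $\mathsf T^{-1}\Omega(\mathsf T')^{-1}$, and $\mathsf T'\beta$ are rational. Hence \eqref{eq:flow} and \eqref{eq:V} are rational in the canonical coordinates $(\mathsf T^{-1}\re v,\xi;\mathsf T'\im v,\eta)$.

\item {\em (Coefficients)} Select a rational symplectic basis in which $\sW=\R^n\times\{0\}$ and $\sV=\{0\}\times\R^n$, and read $A,R,Q$ from the matrix $\cH$ of \eqref{eq:flow}. Then $R$ and $Q$ represent $\mathfrak h|_\sV$ and $\mathfrak h|_\sW$. Finally, clear denominators. This only rescales time, and is ignored below.
\end{enumerate}

\subsection{Undecidability for DRE \eqref{eq:DRE}}

The negative solution of Hilbert's tenth problem is used in the following form \cite{Mat}. There is a $K\in\N$ for which no algorithm decides whether an integer polynomial in $K$ variables, of degree at most $K$, has a zero in $\N^K$.

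\begin{theorem}
\label{thm:main}
Let $\cP$ be an integer polynomial in $K$ variables, of degree at most $K$. The recipe of Section \ref{ssec:recipe} computes integer matrices $A,R,Q$, of a dimension $n$ depending only on $K$, with the following properties.
\begin{enumerate}[1)]
\item $R$ and $Q$ are symmetric and invertible. $R$ has exactly two negative eigenvalues, and $Q$ has exactly one.
\item If $\cP$ has a zero in $\N^K$, then $t^*(M)=+\infty$ for some invertible $M\in\cSym^{n\times n}$.
\item Otherwise, $t^*(M)<+\infty$ for every $M\in\cSym^{n\times n}$.
\end{enumerate}
Consequently, there is an $n\in\N$ for which global solvability of \eqref{eq:DRE} is undecidable among integer coefficients satisfying 1), whether or not $M$ is required to be invertible.
\end{theorem}

\begin{IEEEproof}
Property 1) holds by construction. To obtain 2) and 3), condition \eqref{eq:eventual} is first expressed by a determinant.

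Fix any Lagrangian subspace $\sL$, and let the $r$ columns of $X$ be a basis for its projection onto $\xi$. As $\sL$ is its own skew-orthogonal complement, $(0,0,\eta)\in\sL$ if and only if $X'\eta=0$. The projection of $\sL\cap\{\xi=0\}$ onto $v$ is therefore five dimensional. It is isotropic, so it equals $U\R^5$ for a unitary $U$. Hence $\sL$ is spanned by the vectors $(0,0,\eta)$ with $X'\eta=0$, five columns $(U,0,\Xi_0)$, and $r$ columns $(Z,X,\Xi_1)$.

Propagate this basis by \eqref{eq:flow}, and substitute in the equations \eqref{eq:V} for $\sV$. The first group of vectors is eliminated by multiplying the second equation by $(e^{\hat At}X)'=e^{\rho t}X_{t,t}'$. Dividing the last $r$ rows and columns of the remaining system by $e^{\rho t}$ shows that
\begin{align*}
\Sigma_t\sL\cap\sV=\{0\}\quad\Longleftrightarrow\quad\Delta(t,t,\omega t)\ne0,
\end{align*}
where $\Delta(t,\tau,\theta)$ is the determinant of the matrix with blocks
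\begin{align*}
\Phi^{11}&\doteq\im U_\theta,\\
\Phi^{12}&\doteq\beta b'X_{t,\tau}+e^{-\rho t}\im Z_\theta,\\
\Phi^{21}&\doteq X_{t,\tau}'b\beta'\re U_\theta+e^{-\rho t}X'\Xi_0,\\
\Phi^{22}&\doteq\Gamma+e^{-\rho t}X_{t,\tau}'b\beta'\re Z_\theta+e^{-2\rho t}X'\Xi_1.
\end{align*}
Each of $\Delta,\sd,\se$ is a finite sum of terms $e^{-\mu t}a_\mu(\tau,\theta)$, with $\mu\ge0$ called the {\em exponent}. The coefficients are polynomial in $\tau$, and trigonometric polynomial in $(\theta,\sqrt3\,\tau,\sqrt6\,\tau)$. A Schur complement with respect to $\Gamma$ yields
\begin{align}
\Delta=\sd\,D_U+\se\,E_U+(\text{terms of exponent at least }\rho).
\label{eq:expansion}
\end{align}
By the Cauchy--Binet formula, applied to $\sd$ and to $\sd+\se=\det(X_{t,\tau}'(W+bb')X_{t,\tau})$, all exponents in $\sd$ and $\se$ are at most $2\tr\Lambda<\rho$. In case (c) of Lemma \ref{lem:form}, \eqref{eq:expansion} implies that
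\begin{align}
e^{\lambda t}\Delta(t,t,\omega t)
&=\gamma(t)\,\alpha_1G_s(t)D_U(\omega t)\nonumber\\
&\quad+\gamma(t)\,\alpha_2F_s(t)^2E_U(\omega t)+O(e^{-ct})
\label{eq:case-c}
\end{align}
for some $c>0$.

{\em Property 2).} Take $s$ from Lemma \ref{lem:signals}(1), and $X$ from Lemma \ref{lem:form}(3). Let $\sL$ be defined by $U=U_\star$ and $Z=0$, $\Xi_0=0$, $\Xi_1=0$. By Lemma \ref{lem:osc}(3), the second term in \eqref{eq:case-c} is at least a positive multiple of $t^2(1+|G_s(t)|)$ in magnitude. It dominates the others, so that \eqref{eq:eventual} holds. Furthermore, $\xi'\eta=0$ on $\Sigma_t\sL$. Hence $\Sigma_t\sL$ is transversal to $\sW$ whenever $D_{iU_\star}(\omega t)\ne0$. This occurs at arbitrarily large times, by Lemma \ref{lem:osc}. At such a time, $\Sigma_t\sL$ is the graph of the required invertible $M$.

{\em Property 3).} Let $\sL$ be arbitrary. It suffices to show that $\Delta(t,t,\omega t)$ has arbitrarily large zeros. This is trivial if $\Delta\equiv0$. Otherwise, let $a\not\equiv0$ be the coefficient of least exponent in $\Delta$, regarded as a function on $\R\times\T$. It is first shown that cases (a) and (b) of Lemma \ref{lem:form} each imply
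\begin{align}
a(\tau,\cdot)\in\sC\quad\text{for all }\tau\in\R.
\label{eq:in-cone}
\end{align}

In case (a), fix $t,\tau$. The last $r$ rows of $\Phi$ do not depend on $\theta$. If they are dependent, then $\Delta(t,\tau,\cdot)=0$. Otherwise, they define a five dimensional space of combinations of the last two groups of basis vectors, on which $\xi=Xu$ and $X'\eta=-e^{2\rho t}\Gamma u$ for some $u\in\R^r$. By symmetry of $\Gamma$, the components $(\xi,\eta)$ contribute nothing to the skew form on this space. Its $v$ components therefore span an isotropic subspace of $\C^5$. Consequently, $\Delta(t,\tau,\cdot)$ is a real multiple (possibly zero) of $D_{\widetilde U}$, for some unitary $\widetilde U$. As $\sC$ is a closed cone, \eqref{eq:in-cone} follows on normalizing and letting $t\to\infty$.

In case (b), let $a^\sd(\tau)$ and $a^\se(\tau)$ be the coefficients of $\sd$ and $\se$ at the least exponent present in either. Then $|a^\se|\le\epsilon_0|a^\sd|$ on a dense set, and hence everywhere. In particular, $a^\sd\not\equiv0$. By \eqref{eq:expansion}, $a=a^\sd D_U+a^\se E_U$, and \eqref{eq:in-cone} holds.

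Given \eqref{eq:in-cone}, let $\tau^l\hat a(\tau,\theta)$ be the part of $a$ of highest polynomial degree in $\tau$. Fix $\tau_0$ with $\hat a(\tau_0,\cdot)\not\equiv0$. For any $\theta\in\T$, Lemma \ref{lem:osc}(1) provides times $t_j\to\infty$ at which $(\omega t_j,\sqrt3\,t_j,\sqrt6\,t_j)\to(\theta,\sqrt3\,\tau_0,\sqrt6\,\tau_0)$. Then $t_j^{-l}a(t_j,\cdot)\to\hat a(\tau_0,\cdot)$, so that this limit lies in $\sC$ and takes both signs. Moreover, positive multiples of $\Delta(t_j,t_j,\omega t_j)$ converge to $\hat a(\tau_0,\theta)$. Hence $\Delta(t,t,\omega t)$ changes sign at arbitrarily large times.

In case (c), suppose that $\Delta(t,t,\omega t)$ is eventually of one sign, and let $\varphi(t)\doteq D_U(\omega t)$. Evaluate \eqref{eq:case-c} at the times in Lemma \ref{lem:signals}(2). After replacing $\varphi$ by $-\varphi$ if necessary, there is a $c>0$ such that
\begin{align}
(-1)^j\varphi(t_{m,j})\ge-e^{-ct_m},\qquad1\le j\le32,
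\label{eq:alternate}
\end{align}
for all large $m$. The function $\varphi$ is a nonzero trigonometric sum with frequencies $\pm\omega_1\pm\dots\pm\omega_5$. Two sign patterns give zero, so that there are at most $31$ distinct frequencies. Invertibility of the corresponding Vandermonde matrix bounds $\max_{0\le l\le30}|\varphi^{(l)}(t)|$ away from zero, while $\varphi^{(31)}$ is bounded. Taylor's theorem gives
\begin{align*}
\varphi(t_m+\ell_mu)=p_m(u)+O(\ell_m^{31}),\qquad0\le u\le9,
\end{align*}
where $p_m$ is a polynomial of degree at most $30$, with coefficient norm at least a positive multiple of $\ell_m^{30}$. Divide \eqref{eq:alternate} by this norm, and pass to a subsequence. As $\ell_m\ge t_m^{-200}$, the limit is a nonzero polynomial $p$ of degree at most $30$, with $(-1)^jp(\sqrt{2j})\ge0$ for $1\le j\le32$. Its divided difference at these $32$ nodes is zero, and is a sum of terms of one sign. Hence $p$ vanishes at all $32$ nodes, which is a contradiction.
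\end{IEEEproof}

\begin{remark}
Solvability of an algebraic Riccati equation, feasibility of a matrix inequality, and a rational frequency domain inequality are all first order statements over $\R$, and so are decidable \cite{Tar}. Hence, in the dimension of Theorem \ref{thm:main}, no finite combination of such conditions, defined over $\cQ$, characterizes global solvability. Furthermore, the polynomials with no zero in $\N^K$ are not recursively enumerable. No system of algorithmically checkable certificates can therefore cover exactly those DREs all of whose solutions escape.
\end{remark}

\section{RESONANT DREs OF LOW DIMENSION}
\label{sec:example}

Two examples show that neither of the first two implications in Theorem \ref{thm:test} can be reversed. Both have $A=0$ and $R=Q=\diag(\varpi_1,\dots,\varpi_n)$, with zero trace, so that $\Sigma_t$ rotates the coordinates of $\C^n$. Both are resonant, by \eqref{eq:sig} below.

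\subsection{Example -- a solution without finite escape}

Take $n=3$, with frequencies $(1,\sqrt2,-1-\sqrt2)$. Let $\sL$ be defined by $\re v_1=\re v_2=\re v_3$ and $\im(v_1+v_2+v_3)=0$. By the calculation \eqref{eq:star} below, $\Sigma_t\sL$ is transversal to $\sV$ whenever $\sum_j\sin^2(\varpi_jt)\ne0$. This holds for all $t>0$, so that the DRE is globally solvable.

\subsection{Example -- finite escape of every solution}

Take $n=5$ and $R=Q=\Omega$. For $\sL=U\R^5$, transversality to $\sV$ fails exactly when $D_{iU}(\omega t)=0$. By Lemma \ref{lem:osc}, this happens at arbitrarily large times. Hence every symmetric solution escapes, although the rotation number is zero.

\section{CONCLUSIONS}
\label{sec:conc}

For rational data, the existence of a symmetric DRE solution without finite escape, as assumed in \cite{DZ}, can be checked exactly when the quadratic or the constant coefficient is semidefinite. No algorithm can check it once these coefficients are allowed two negative eigenvalues and one negative eigenvalue respectively. The dimension required by the construction is fixed but very large, and has not been estimated. The case in which $R$ has exactly one negative eigenvalue and $Q$ is indefinite is not settled here.

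\appendix

\subsection{Proof of Theorem \ref{thm:test}}
\label{app:test}

Write $\cH=\cH_e+\cH_r$, where $\cH_e$ acts as $i\im\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$. These are commuting real Hamiltonian matrices, and $\cH_r$ has real spectrum. As $\cH_e$ is semisimple with imaginary spectrum, there are symplectic coordinates $v\in\C^n$ in which it acts as $i\diag(\varpi_1,\dots,\varpi_n)$, with $\varpi_j\in\R$ \cite{Wim}.

Let $\varpi>0$ differ from every $|\varpi_j|$. The Hermitian matrix $J(\cH_e+u\cH_r+i\varpi I)$ is invertible for all $u\in[0,1]$, so that its signature is constant. For $u=0$ it is congruent to a matrix with eigenvalues $\varpi_j\pm\varpi$. Hence
\begin{align}
\sig\Pi_\varpi=2\sum_{|\varpi_j|>\varpi}\sgn\varpi_j,
\label{eq:sig}
\end{align}
and the integral of this over $\varpi>0$ is $2\sum_j\varpi_j$.

{\em 1)} In these coordinates, let $\chi(U\R^n)\doteq(\det U)^2$. After a fixed unitary transformation, a Lagrangian subspace transversal to $\sV$ is the graph of a symmetric matrix $P$, and $\chi$ is a constant multiple of $\exp(2i\tr\arctan P)$. A continuous argument of $\chi(\Sigma_t\sL)$ is therefore bounded along a solution without finite escape. However,
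\begin{align*}
\chi(\Sigma_t\sL)=e^{2it\sum_j\varpi_j}\,\chi(e^{\cH_rt}\sL).
\end{align*}
The Pl\"ucker coordinates of $e^{\cH_rt}\sL$ are linear combinations of functions $t^le^{\lambda t}$ with real $\lambda$. This subspace therefore converges as $t\to\infty$, and so does the last factor. Hence $\sum_j\varpi_j=0$.

{\em 2)} By \eqref{eq:sig}, the nonzero frequencies can be paired so that $\varpi_l=-\varpi_j$. Define a Lagrangian subspace $\sL_0$ by $v_l=\bar v_j$ for each pair, and $v_j\in\R$ where $\varpi_j=0$. Each $\sL=e^{i\phi}\sL_0$ is invariant under $\cH_e$. Its transversality to a given Lagrangian subspace is expressed by a nonzero trigonometric polynomial in $\phi$. Select $\phi$ so that $\sL$ is transversal both to $\sV$ and to the graph of the zero matrix. The two determinants expressing these properties for $\Sigma_t\sL=e^{\cH_rt}\sL$ are nonzero combinations of functions $t^le^{\lambda t}$ with real $\lambda$, and so have finitely many zeros. For large $t$, $\Sigma_t\sL$ is the graph of the required $M$.

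{\em 3)} If $R$ or $Q$ is nonnegative, then $\Pi_\varpi$ is nonnegative on a subspace of dimension $n$. Hence $\sig\Pi_\varpi\ge0$ whenever $\Pi_\varpi$ is invertible. The nonpositive case is symmetric. The conditions in 1) and 2) thus coincide. The statement that $\sig\Pi_\varpi=0$ whenever $\det\Pi_\varpi\ne0$ is first order over $\R$, and so is decidable \cite{Tar}.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:osc}}
\label{app:osc}

{\em 1)} By Kronecker's theorem, it suffices to show that $\omega_1,\dots,\omega_4,\sqrt3,\sqrt6$ are independent over $\cQ$. The characteristic polynomial $\lambda^3+4\lambda^2-21\lambda+17$ of \eqref{eq:Omega0} is irreducible modulo $2$. It is therefore irreducible over $\cQ$, and over the quartic field $\cQ(\sqrt2,\sqrt3)$. Some automorphism fixing that field permutes its roots cyclically. In a rational relation with coefficients $a_1,\dots,a_6$, the sum $a_1\omega_1+a_2\omega_2+a_3\omega_3$ is invariant under this permutation. With $\zeta\doteq e^{2\pi i/3}$, it follows that
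\begin{align*}
\textstyle\bigl(\sum_{j=1}^3a_j\zeta^{-j}\bigr)\bigl(\sum_{j=1}^3\omega_j\zeta^j\bigr)=0.
\end{align*}
The roots are real and distinct, so that $a_1=a_2=a_3$. The relation becomes $-4a_1+a_4(2+\sqrt2)+a_5\sqrt3+a_6\sqrt6=0$, and all coefficients vanish.

{\em 2)} Let $S\doteq UU'$, let $S_0$ be its leading $4\times4$ block, and define
\begin{align*}
p(z)\doteq\det(I-S_0\diag(z)),\qquad z\in\C^4.
\end{align*}
This polynomial is affine in each variable, and $p(0)=1$. With $\Theta\doteq\diag(\theta)$,
\begin{align*}
2i\im U_\theta=-e^{-i\Theta}(I-e^{2i\Theta}S)\bar U.
\end{align*}
For unrestricted $\theta\in\R^5$, $\det\im U_\theta$ is a real valued combination of $e^{-i\theta_5}$ and $e^{i\theta_5}$, so that its two terms are conjugate. It follows that $D_U(\theta)=2\re(c\,p(z))$ on $\T$, where $z_j=e^{2i\theta_j}$ and $c\ne0$ is constant.

Suppose that $D_U$ does not take both signs. After a change of sign of $c$ if necessary, $\re(c\,p)\ge0$ where all $|z_j|=1$, and hence on the closed unit polydisc. Let $p^j$ denote $p$ with $z_j$ set to zero. At any zero $z$ of $p$ with all $|z_j|=1$, two properties follow.
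\begin{enumerate}[(i)]
\item Each $c\,p^j(z)$ is real. Indeed, replacing $z_j$ by $\zeta z_j$ gives $\re(c\,p^j(z)(1-\zeta))\ge0$ for all $|\zeta|\le1$.
\item The zero of $\zeta\mapsto p(\zeta z)$ at $\zeta=1$ is simple. Indeed, near a multiple zero, the arguments of its values on the unit disc would not fit in a half-plane. Equivalently, $\sum_jp^j(z)\ne0$.
\end{enumerate}

Let $\sK\doteq\{v\in U\R^5\mid v_5=0\}$, regarded as a real subspace of $\C^4$. It has dimension at least three, and $S_0\bar v=v$ on it. If $v\in\sK$ and $z_jv_j=\bar v_j$ for all $j$, then $v$ lies in the kernel of $I-S_0\diag(z)$.

Suppose that independent $v,w\in\sK$ satisfy $\im(\bar v_jw_j)=0$ for every $j$. One unimodular $z$ then serves for both. As they are also independent over $\C$, this contradicts (ii). The four quantities $\im(\bar v_jw_j)$ sum to zero, since $U\R^5$ is Lagrangian. If two of them vanished for all $w\in\sK$, only one linear condition on $w$ would remain, and an independent $w$ would exist. That is,
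\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item for nonzero $v\in\sK$, at most one of the four functionals $w\mapsto\im(\bar v_jw_j)$ vanishes on $\sK$.
\end{enumerate}

For each $j\le4$, select a nonzero $v^{(j)}\in\sK$ with zero $j$th coordinate. Its other three coordinates are nonzero, by (iii). Regard $v_j$ and $\bar v_l$ as nonzero linear polynomials, with complex coefficients, on $\sK$. They are never proportional. For $j\ne l$, this is seen at $v^{(j)}$. For $j=l$, proportionality would make the $j$th functional vanish for every $v$, contradicting (iii) at any $v^{(k)}$ with $k\ne j$.

For $v\in\sK$ with no zero coordinate, set $z_l(v)\doteq\bar v_l/v_l$. Then $p(z(v))=0$, and
\begin{align*}
\textstyle p^j(z(v))=m_j(v)\big/\prod_{l\ne j}v_l
\end{align*}
for a cubic form $m_j$. By (i),
\begin{align*}
\textstyle c\,m_j\prod_{l\ne j}\bar v_l=\overline{c\,m_j}\,\prod_{l\ne j}v_l
\end{align*}
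as polynomials on $\sK$. By unique factorization, $m_j$ is a constant multiple of $\prod_{l\ne j}v_l$. At $v^{(j)}$ this product is nonzero. However, $m_j(v^{(j)})=0$, because the kernel relation holds there with $z_j=0$. Hence $m_j\equiv0$ for every $j$, contradicting (ii).

{\em 3)} Let $U_\star\R^5$ be the Lagrangian subspace
\begin{gather*}
v_4=\bar v_3,\qquad\im v_1=\im v_2=\im v_5,\\
\re(v_1+v_2+v_5)=0.
\end{gather*}
Up to a nonzero constant, $E_{U_\star}(\theta)$ is the real determinant of these equations together with
\begin{align*}
\im(e^{i\theta_j}v_j)=0\ \ (j\le3),\qquad
e^{i\theta_4}v_4+\overline{e^{i\theta_5}v_5}=0.
\end{align*}
Elimination of $v_4$ and $v_3$ involves only rotations and a fixed reflection. It turns the equation for $j=3$ into $\im(e^{i(\theta_3+\theta_4+\theta_5)}v_5)=0$. With $\vartheta\doteq(\theta_1,\theta_2,-\theta_1-\theta_2)$, the remaining determinant is, up to sign,
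\begin{align}
\sum_{j=1}^3\cos\vartheta_j\prod_{l\ne j}\sin\vartheta_l
=-\frac12\sum_{j=1}^3\sin^2\vartheta_j,
\label{eq:star}
\end{align}
in which the equality uses $\sum_j\vartheta_j=0$.

The ratio $\omega_1/\omega_2$ is irrational and algebraic, of degree at most six. Let $n_j$ be an integer nearest to $\omega_jt/\pi$. For large $t$, Liouville's inequality gives positive constants $c_1,c_2$ such that
\begin{align*}
c_1t^{-5}\le|n_1-n_2\,\omega_1/\omega_2|
\le c_2(|\sin\omega_1t|+|\sin\omega_2t|).
\end{align*}
Together with \eqref{eq:star}, this yields the stated bound.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:signals}}
\label{app:signals}

Introduce independently shifted signals $T_j$ of type $0$ and $Y_j$ of type $6$, for $1\le j\le2K$, and $S$ of type $3$. Write $T\doteq T_1$. Introduce $K+2$ further signals of type $0$, and denote their differences from $T$ by $c,c_0,\dots,c_K$. These differences are arbitrary real constants. With $Z_j\doteq4T_jY_j$, define
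\begin{align*}
h_j&\doteq1+T^3(Z_j^2-900c^4)\prod_{l=-30}^{30}(Z_j-lc^2)^2,\\
\mathcal R&\doteq((10c-9)^2+c_0^2-1)^2\\
&\quad+\sum_{j=1}^K(T_{2j}-T_{2j-1}-c-c_j^2)^2\\
&\quad+c^{2K}\,\cP\Bigl(\frac{T_2-T_1}{c},\dots,\frac{T_{2K}-T_{2K-1}}{c}\Bigr)^2,\\
h&\doteq T\sum_{j=1}^{2K}h_j\prod_{l\ne j}Y_l^{130}-2-T^{129}\mathcal R,\\
F&\doteq T^6\prod_{j=1}^{32}(T^{400}S^2+2jh),\\
G&\doteq\prod_{j=1}^{31}(T^{400}S^2+(2j+1)h).
\end{align*}
All are rational polynomials in the signals. For fixed shifts, $\mathcal R$ is a nonnegative constant, $h_j=O(t^{127})$, and both $h$ and $\dot h$ are $O(t^{129})$.

The zeros of $S$ are $t_m=t_0+m\delta$, where $\delta\doteq\pi/(2\sqrt3)\approx0.907$, and $|\dot S(t_m)|=1$. The shifts of $T_j$ and $Y_j$ correspond to an arbitrary $\phi^j\in\R^2$, via
\begin{align*}
T_j(t_m)&=\delta(m+\phi_2^j),\\
Y_j(t_m)&=\sin\bigl(\pi(\sqrt2(m+\phi_2^j)-\phi_1^j)\bigr)/(2\sqrt6).
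\end{align*}
Let $\sn(\zeta)\doteq2\zeta_2^2-\zeta_1^2$. For $\zeta\in\phi^j+\Z^2$ with $\zeta_2=m+\phi_2^j$, let $\varrho\doteq\sqrt2\,\zeta_2-\zeta_1$. Then $Y_j(t_m)=\pm\sin(\pi\varrho)/(2\sqrt6)$ and $\sn(\zeta)=\varrho(2\sqrt2\,\zeta_2-\varrho)$. Along any sequence with $\varrho=O(1/m)$, it follows that
\begin{equation}
\begin{aligned}
Y_j(t_m)&=O(1/m),\\
Z_j(t_m)&=\pm\delta^2\,\sn(\zeta)+O(m^{-2}).
\end{aligned}
\label{eq:Pell}
\end{equation}

{\em 1)} Let $x\in\N^K$ be a zero of $\cP$. Take $\phi_1^j=0$, and take distinct integers $\phi_2^j$ with $\phi_2^{2j}-\phi_2^{2j-1}=x_j$. Take $c=\delta$, and select $c_0,\dots,c_K$ so that $\mathcal R=0$.

Consider large $m$. If $|Z_j(t_m)|\ge30c^2$, then $h_j(t_m)\ge1$. Otherwise $Y_j(t_m)=O(1/m)$, and the choice of $\zeta$ with $|\varrho|\le\frac12$ has $\varrho=O(1/m)$. As $\sn(\zeta)\in\Z$, \eqref{eq:Pell} shows that one squared factor in $h_j$ is $O(m^{-4})$. In either case, $h_j(t_m)\ge\frac12$. The numbers $\sqrt2\,\phi_2^j$ are distinct modulo $1$, so that at most one $|Y_j(t_m)|$ lies below a certain fixed positive constant. Hence $h(t_m)\to+\infty$.

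Within distance $t_m^{-130}$ of a large $t_m$, it follows that $h\ge1$. At all other large times, $T^{400}S^2$ is at least a positive multiple of $t^{140}$, and so dominates $|h|$. In both cases, the factors $T^{400}S^2+jh$, $2\le j\le64$, are at least one, and are within a constant ratio of each other. Thus $F_s\ge T^6$ and $1+|G_s|=O(F_s/T^6)$, as required.

{\em 2)} Fix any shifts. It is first shown that if $h(t_m)>-1$ for all large $m$, then $\cP$ has a zero in $\N^K$. This hypothesis implies that $\mathcal R=0$. Hence $c\in[0.8,1]$, and $\chi\doteq c^2/\delta^2\in(0.77,1.22)$.

Fix $j$. The Pell matrix
\begin{align*}
\Upsilon\doteq\begin{bmatrix}3&4\\2&3\end{bmatrix}
\end{align*}
preserves $\Z^2$ and $\sn$, and has eigenvalues $\varepsilon^{\pm1}$, where $\varepsilon\doteq3+2\sqrt2$. For $k\in\N$, let $\zeta^k$ be the point of $\Upsilon^{-k}\phi^j+\Z^2$ in $[1,2)^2$. Let $\zeta$ be any of the four points
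\begin{align}
\zeta^k,\quad\zeta^k+(1,0),\quad\zeta^k+(2,0),\quad\zeta^k+(0,1).
\label{eq:four}
\end{align}
Then $|\sn(\zeta)|\le17$. The point $\Upsilon^k\zeta\in\phi^j+\Z^2$ has positive coordinates, and corresponds to an index $m\asymp\varepsilon^k$. It therefore has $\varrho=O(1/m)$, and \eqref{eq:Pell} applies.

At this $t_m$, every summand of $h$ other than the $j$th contains $Y_j^{130}$, and contributes $o(1)$. As $h(t_m)>-1$, it follows that $h_j(t_m)>0$ for large $k$. However, $|Z_j(t_m)|\le14+o(1)$, while $30c^2\ge19$. The product in $h_j$ is consequently $O(m^{-3})$, so that $Z_j(t_m)$ lies within $O(m^{-3/2})$ of $c^2\Z$. By \eqref{eq:Pell},
\begin{align}
\sn(\zeta)\in\chi\Z+O(\varepsilon^{-3k/2})
\label{eq:near}
\end{align}
at all four points \eqref{eq:four}.

The second difference of $\sn$ over the first three points is $-2$. Letting $k\to\infty$ gives $2\in\chi\Z$, so that $\chi=1$ and $c=\delta$. The first differences at $\zeta^k$ are $-2\zeta_1^k-1$ and $4\zeta_2^k+2$. Hence $\zeta^k$ lies within $O(\varepsilon^{-3k/2})$ of a point $(a_1/2,a_2/4)$ with $a_1,a_2\in\Z$. At that point, $\sn=(a_2^2-2a_1^2)/8$, and this is an integer for large $k$, by \eqref{eq:near}. Reduction modulo $8$ shows that $2\mid a_1$ and $4\mid a_2$. That is, $\zeta^k$ lies within $O(\varepsilon^{-3k/2})$ of $\Z^2$. Applying $\Upsilon^k$ shows that $\phi^j$ lies within $O(\varepsilon^{-k/2})$ of $\Z^2$, and so $\phi^j\in\Z^2$.

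The ratios $(T_{2j}-T_{2j-1})/c$ are thus integers. As $\mathcal R=0$, they are positive, and form a zero of $\cP$.

If $\cP$ has no zero in $\N^K$, it follows that $h(t_m)\le-1$ along a subsequence. On it, let $\ell_m\doteq|h(t_m)|^{1/2}t_m^{-200}=O(t_m^{-135})$. For $t=t_m+\ell_mu$, uniformly in $1\le u\le9$,
\begin{align*}
h(t)&=h(t_m)+o(1),\\
T^{400}S^2&=|h(t_m)|\,(u^2+o(1)).
\end{align*}
The $j$th factor of $F$ therefore vanishes at some $u=\sqrt{2j}+o(1)$. At that time, $G_s=|h|^{31}\prod_{l=1}^{31}(2j-2l-1)$. This product of odd integers has $32-j$ negative factors, so that $(-1)^jG_s\ge\frac12$ for large $m$.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:form}}
\label{app:form}

The polynomials $F,G$ are evaluated by a system of quadratic equations, each of which is given its own rate of decay. Their sum, together with some further quadratic terms, is a strictly convex function
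\begin{align*}
q(y)=y'W_1y-2\ell'y,\qquad y\in\R^{\bar n-1}.
\end{align*}
The vector $y$ is partitioned into {\em blocks} $y_a$. Each has a {\em rate} $\lambda_a>0$ and a matrix $N_a$, with $\Lambda\doteq\diag(\lambda_aI)$ and $N\doteq\diag(N_a)$. One coordinate is then prepended, on which $\Lambda,N,b$ vanish, and
\begin{align}
W\doteq\begin{bmatrix}0&-\ell'\\-\ell&W_1\end{bmatrix}.
\label{eq:W}
\end{align}

{\em Step 1 (Sources).} A {\em source} $p$ consists of a {\em free block} $x_p$ of rate $\nu_p/2$, and a block $w_p$ of rate $\nu_p$. For a {\em static} source, both are scalars with zero dynamics. For each of the {\em dynamic} sources $p=1,\dots,d$, the blocks are $x_p\in\R^2$ and $w_p\in\cSym^{2\times2}\cong\R^3$, with dynamics
\begin{gather*}
\dot x_p=N_px_p,\qquad\dot w_p=N_pw_p+w_pN_p',\\
N_p\doteq\begin{bmatrix}0&1\\-k_p&0\end{bmatrix}.
\end{gather*}
The first two derivatives of $\tr w_p$ are $2(1-k_p)w_p^{12}$ and $2(1-k_p)(w_p^{22}-k_pw_p^{11})$. Hence $\tr w_p$ is an observable output. Both $\det w_p$ and $\cE_p\doteq k_pw_p^{11}+w_p^{22}$ are conserved. A trajectory with $\det w_p=0$ and $\cE_p\ne0$ is a multiple of $xx'$, where $\dot x=N_px$. It therefore satisfies
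\begin{align}
w_p^{12}(\tau)/\cE_p=\sigma_{k_p}(\tau+s_p)
\label{eq:signal}
\end{align}
for some $s_p\in\R$, and every $s_p$ occurs.

Fix $\bar m\ge2$ exceeding the degree bound. With $F$ and $G$ evaluated at the ratios $w_p^{12}/\cE_p$, define polynomials
\begin{align*}
\textstyle\widetilde F\doteq F\prod_{p\le d}\cE_p^{\bar m},\qquad
\widetilde G\doteq G\prod_{p\le d}\cE_p^{2\bar m}.
\end{align*}
They are homogeneous in each $w_p$, and each $\cE_p$ divides $\widetilde F$. The entries of the blocks $w_p$, static or dynamic, are called {\em factors}. The {\em weight} of a product of factors is the sum of their rates.

{\em Step 2 (Equations).} Every further block $a$ has a companion matrix $N_a$. Along a trajectory, $y_a$ thus lists its first coordinate $\sv_a$ and successive derivatives of $\sv_a$.

A {\em chain} for an ordered product of factors has one block for each proper initial product of two or more factors. The rate of the block is the weight of that product. Its equation sets $\sv_a$ equal to the first coordinate of the preceding block (or to the first factor) times the next factor. Modulo these equations, the full product is a quadratic monomial in $y$.

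Let $\Psi$ be a polynomial in the factors that is homogeneous in each source. Write it as a sum of $L\ge2$ monomials, listing all monomials of its multidegree, with zero coefficients if necessary. To {\em expand} $\Psi$, introduce $2L$ new static sources, with factors $f_1,\dots,f_{2L}$ and product $\bff$. Give the product of $\bff$ and the $j$th monomial a chain. Order it as $f_{2j-1}$, $f_{2j}$, then the monomial, and then the remaining new factors in cyclic order. Modulo the chain equations, $\bff\Psi$ is a quadratic form, denoted by $[\bff\Psi]$.

Expand each $\det w_p$, $p\le d$, introducing products $\bff_p$. Next expand $\widetilde G$, introducing $\bff_G$. Then expand $\widetilde F\bff_G\prod_p\bff_p$, introducing $\bff_F$. Add one last static factor $f_0$, and let $\bfg\doteq f_0\bff_F\bff_G\prod_p\bff_p$ be the product of all static factors. Give the monomial $\bfg^2/\bff_G$ a chain that begins with $f_0$, followed by the factors of $\bff_G$. Finally, add five blocks, labelled $-,o,+,G,c$, and the equations
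\begin{equation}
\begin{gathered}
\sv_-=[\bfg\widetilde F/f_0],\qquad\sv_o=f_0\sv_-,\qquad\epsilon\,\sv_+=f_0\sv_o,\\
\sv_G=[\bff_G\widetilde G],\qquad\sv_c=[\bfg^2/\bff_G],\\
0=[\bff_p\det w_p],\quad p\le d,
\end{gathered}
\label{eq:gates}
\end{equation}
in which $\epsilon>0$ is selected below. The weight of an equation is that of the product it represents, and is the rate of the block on its left side, if there is one.

Let $\kappa\doteq2\lambda_o$, which is the weight of $\bfg^2\widetilde G$. Every equation has weight less than $\kappa$. The sources have $\nu_p\le\kappa/2$. The equations in the last line of \eqref{eq:gates}, and their chains, have weight at most $\kappa/2$.

The multidegree of every equation, with respect to the sources, has at least two entries equal to one. These multidegrees are also distinct. Those not involving $f_0$ determine their expansion, through the most recently introduced static sources that they contain. The cyclic interval of these sources then identifies the chain, or the completed product, and degrees increase along a chain. Those involving $f_0$ belong to $o$, to $+$, or to the single chain leading to $c$, which contains no dynamic factor.

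{\em Step 3 (Levels).} Initially, take the $\nu_p>0$ independent over $\cQ$. For every block $a$ that is not free and has $2\lambda_a<\kappa$, add a block $a^\sharp$ of rate $2\lambda_a$. Apply this rule also to the added blocks; it terminates because rates double. Define $q\doteq\sum_\mu q_\mu$, where
\begin{align*}
q_{\nu_p}&\doteq|x_p|^2-\tr w_p&&\text{for each source},\\
q_\mu&\doteq\epsilon\,(\text{right side}-\text{left side})&&\text{for each equation},\\
q_{2\lambda_a}&\doteq|y_a|^2-\sv_{a^\sharp}&&\text{if }2\lambda_a<\kappa,\\
q_{2\lambda_a}&\doteq|y_a|^2&&\text{if }2\lambda_a>\kappa,\\
q_\kappa&\doteq|y_o|^2-\epsilon\,y_-'y_++\epsilon\,\sv_G\sv_c.
\end{align*}
Here, $\mu$ is the weight of the equation, and $a$ ranges over blocks that are not free. The subscripts are called {\em levels}. By construction,
\begin{align*}
\textstyle q(e^{-\Lambda t}y)=\sum_\mu e^{-\mu t}q_\mu(y).
\end{align*}

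Regard the levels as integer combinations of the $\nu_p$. A source level has exactly one odd coefficient, and an equation level has at least two. The remaining levels have none, and are obtained by repeatedly doubling distinct primitive vectors. Hence all levels are distinct, as are all block rates. Furthermore, parity shows that for every level $\mu$ and source $p$,
\begin{align}
\mu\ne\nu_p\quad\Longrightarrow\quad2\mu-\nu_p\text{ is not a level}.
\label{eq:parity}
\end{align}
Only finitely many strict inequalities between rates have been used. The $\nu_p$ are now replaced by nearby rationals that preserve them all.

Each block $a$ that is not free appears linearly only in $q_{\lambda_a}$, through an observable output. The quadratic part of $q_{\lambda_a}$ involves only blocks of smaller rate. The companion matrices are selected in order of increasing rate. For each product of two blocks listed in $q_{\lambda_a}$, take the characteristic polynomial of the Kronecker sum of their matrices. Let the product of these polynomials define $N_a$. It annihilates the quadratic part of $q_{\lambda_a}$ along every trajectory. This choice is rational, gives $N_-=N_o=N_+$, and keeps all eigenvalues in $i(\sqrt3\,\Z+\sqrt6\,\Z)$. The resulting dimension does not depend on the coefficients of $F$ and $G$.

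The quadratic part of $q$ is $|y|^2$ plus $\epsilon$ times a fixed form. Select a rational $\epsilon>0$ such that $W_1\ge\frac12I$. Define $b'y\doteq\epsilon_1\sv_o$, with rational $\epsilon_1>0$ and $2\epsilon_1^2\le\epsilon_0$, so that
\begin{align}
b'W_1^{-1}b\le\epsilon_0.
\label{eq:b-small}
\end{align}
As $\ell\ne0$, the matrix \eqref{eq:W} is invertible, with one negative eigenvalue. This proves assertion 1).

{\em Step 4 (Trajectories that satisfy the equations).} Suppose that $q_\mu(e^{N\tau}y)=0$ for all $\tau$ and all levels $\mu<\kappa$. Differentiating \eqref{eq:gates} along the trajectory gives $y_o=f_0y_-$ and $\epsilon y_+=f_0y_o$. The first two terms of $q_\kappa$ cancel, so that along the trajectory
\begin{align}
b'e^{N\tau}y=\epsilon_1\bfg\widetilde F,\qquad
q_\kappa(e^{N\tau}y)=\epsilon\,\bfg^2\widetilde G.
\label{eq:outputs}
\end{align}
Given $s$, such a trajectory is obtained as follows. Take $x_p=w_p=1$ for static sources. For dynamic sources, take $w_p=x_px_p'$, with $\cE_p=1$ and shift $s_p$ in \eqref{eq:signal}. Solve $q_{\lambda_a}\equiv0$ for the other blocks in order of increasing rate. With $X$ the column $(1,y)$,
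\begin{align*}
\sd=q(e^{-\Lambda t}e^{N\tau}y),\qquad\se=e^{-\kappa t}(b'e^{N\tau}y)^2.
\end{align*}
Assertion 3) follows from \eqref{eq:outputs}, with $\lambda=\kappa$.

{\em Step 5 (Arbitrary $X$).} A change of basis in the range of $X$ multiplies $(\sd,\se)$ by a positive constant, and so is immaterial. If the first row of $X$ is zero, then $\Gamma>0$, and (b) holds by \eqref{eq:b-small}. Otherwise, let $\sA$ be the affine space of all $y$ such that $(1,y)$ lies in the range of $X$, and let $\sD$ be its direction space.

The {\em leading part} of a nonzero vector is obtained by retaining only its nonzero block of least rate. Gaussian elimination gives a basis $Y_j$ of $\sD$ whose leading parts $\check Y_j$ are independent. Below, norms and Gram matrices refer to the inner product $W_1$. Let $y_*$ minimize $q$ on $e^{-\Lambda t}e^{N\tau}\sA$, and let $z\doteq q(y_*)$. Let $H$ be the Gram matrix of the vectors $e^{-\Lambda t}e^{N\tau}Y_j$, and let $g\in[0,\epsilon_0]$ be the squared norm of the functional $b'$ on their span. The vector $(1,y_*)$ is $W$-orthogonal to that span. Hence
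\begin{align}
\sd=z\det H,\qquad\se=\bigl(gz+(b'y_*)^2\bigr)\det H.
\label{eq:Schur}
\end{align}

For fixed $\tau$, the affine space $e^{-\Lambda t}e^{N\tau}\sA$ converges as $t\to\infty$ to the linear span of the $e^{N\tau}\check Y_j$. Suppose that some $\check Y_j$ lies in a block that is not free. By observability, $\ell'e^{N\tau}\check Y_j\ne0$ for all but countably many $\tau$. For these $\tau$, $y_*$ tends to some $y_\infty\ne0$, and $z\to-\|y_\infty\|^2$. By \eqref{eq:b-small}, $(b'y_*)^2/z$ has a limit in $[-\epsilon_0,0]$. Thus (b) holds.

It remains to consider the case in which each $\check Y_j$ lies in a free block $x_{p(j)}$. Then $g\to0$, and $H$, with its $j$th row and column multiplied by $e^{\nu_{p(j)}t/2}$, tends to the Gram matrix of the $e^{N\tau}\check Y_j$. Let $\gamma(\tau)>0$ be the determinant of this limit. As $\|e^{-N\tau}\|$ is polynomially bounded, so is $1/\gamma$.

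Define a point $y^0(\tau)\in e^{N\tau}\sA$ by the equations
\begin{align}
\nabla q_{\nu_{p(j)}}(y^0(\tau))'\,e^{N\tau}Y_j=0\quad\text{for all }j.
\label{eq:y0}
\end{align}
In coordinates along the $e^{N\tau}Y_l$, this is a linear system. The $l$th coordinate is absent from the $j$th equation if $\nu_{p(l)}>\nu_{p(j)}$. The system is thus block triangular, and its diagonal blocks are twice the Euclidean Gram matrices of independent vectors. Hence $y^0(\tau)$ is unique, and real analytic in $\tau$. With $\min\emptyset\doteq+\infty$, define
\begin{align*}
\kappa_1(\tau)&\doteq\min\{\mu\mid q_\mu(y^0(\tau))\ne0\},\\
\kappa_2(\tau)&\doteq\min\{2\mu-\nu_{p(j)}\mid\nabla q_\mu(y^0(\tau))'e^{N\tau}Y_j\ne0\}.
\end{align*}
By \eqref{eq:parity} and \eqref{eq:y0}, $\kappa_2(\tau)$ is never a level.

Fix $\tau$, and let $u\doteq y_*-e^{-\Lambda t}y^0$. Completion of squares gives
\begin{align}
z=q(e^{-\Lambda t}y^0)-\|u\|^2,\qquad
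\|u\|^2=\tfrac14\,\upsilon'H^{-1}\upsilon,
\label{eq:square}
\end{align}
where $\upsilon_j\doteq\sum_\mu e^{-\mu t}\nabla q_\mu(y^0)'e^{N\tau}Y_j$. As $t\to\infty$, the two terms of $z$ have exact orders $e^{-\kappa_1t}$ and $e^{-\kappa_2t}$, an infinite exponent meaning that the term is zero. They cannot cancel, so that $|z|\asymp e^{-\min(\kappa_1,\kappa_2)t}$. Moreover,
\begin{align}
b'y_*=e^{-\kappa t/2}\,b'y^0+b'u,\qquad(b'u)^2\le g\|u\|^2.
\label{eq:by}
\end{align}

Suppose that $\kappa_1=\kappa_2=+\infty$ for uncountably many $\tau$, and hence for all $\tau$ by analyticity. Then $q(e^{-\Lambda t}y^0)=0$ for all real $t$. Letting $t\to-\infty$ gives $y^0=0$, as $W_1>0$. The vanishing of all the gradient terms, together with observability, then confines every $Y_j$ to the free blocks. Thus (a) holds.

Otherwise, $z\not\equiv0$ for all but countably many $\tau$. For such $\tau$, \eqref{eq:Schur} and \eqref{eq:by} imply that $\se/\sd\to0$, unless
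\begin{align}
b'y^0(\tau)\ne0,\qquad\kappa_1(\tau)\ge\kappa,\qquad\kappa_2(\tau)>\kappa.
\label{eq:active}
\end{align}
If \eqref{eq:active} holds for at most countably many $\tau$, then (b) holds. If not, then $b'y^0\not\equiv0$, and the last two conditions in \eqref{eq:active} hold for every $\tau$, by analyticity. It is shown next that (c) holds in this remaining case.

{\em Step 6 (The curve $y^0$ is a trajectory).} For every $\tau$, all $q_\mu$ with $\mu<\kappa$ now vanish at $y^0(\tau)$. For $\mu\le\kappa/2$, their derivatives along $e^{N\tau}\sD$ vanish there as well. Let $\bar y(\tau)\doteq e^{-N\tau}y^0(\tau)\in\sA$, and let $\sB$ be the affine hull of these points. The claim is that $\sB$ is a single point. Every nonzero element of $\sD$ has a nonzero free block, so that it suffices to show that each $x_p$ is constant on $\sB$.

Let $Y\in\sD$ have zero block $x_p$. The derivative condition for $q_{\nu_p}$ shows that the output $\tr w_p$ vanishes along $e^{N\tau}Y$. By observability, the block $w_p$ of $Y$ is zero. Hence $w_p$ is an affine function of $x_p$ on $\sA$. On $\sA$, the function $q_{\nu_p}(e^{N\tau}\cdot)$ is therefore a strictly convex function of $x_p$ alone. It attains its minimum value zero at the block $\bar x_p(\tau)$ of $\bar y(\tau)$.

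For a static source, this function does not depend on $\tau$, so that $\bar x_p$ is constant. Since $b'y^0=\epsilon_1\bfg\widetilde F\not\equiv0$, every static factor is a nonzero constant along $y^0$, and no $\cE_p$ vanishes identically along $y^0$.

For a dynamic source, $\bff_p\det w_p$ belongs to the ideal generated by its equation in \eqref{eq:gates} and the equations of its chains. These have weights at most $\kappa/2$, and $\bff_p\ne0$ at $y^0(\tau)$. Hence $\det w_p$ vanishes to first order on $e^{N\tau}\sA$ at $y^0(\tau)$. Being conserved, it vanishes to first order on $\sA$ at every $\bar y(\tau)$. Being quadratic, it vanishes on $\sB$.

The midpoint of two nonproportional singular matrices in $\cSym^{2\times2}$ is nonsingular. It follows that $w_p=\varrho(x_p)\,w^\circ$ on $\sB$, where $w^\circ$ is singular with $\cE_p=1$, and $\varrho\not\equiv0$ is affine on the projection $\sB_p$ of $\sB$ onto $x_p$. Let $\psi(\tau)>0$ be the trace of the trajectory through $w^\circ$. By \eqref{eq:signal}, $\dot\psi=2(1-k_p)\sigma_{k_p}(\tau+s_p)$. Thus $\psi$ is a nonconstant polynomial or real trigonometric polynomial, and has a complex zero. For every real $\tau$,
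\begin{align}
\min_{x\in\sB_p}\bigl\{|e^{N_p\tau}x|^2-\psi(\tau)\varrho(x)\bigr\}=0,
\label{eq:tangent}
\end{align}
and the minimizers $\bar x_p(\tau)$ have affine hull $\sB_p$. If $\sB_p\subset\R^2$ is not a point, there are two possibilities.

First, suppose that $0\in\sB_p$. The function in \eqref{eq:tangent} and its radial derivative both vanish at $\bar x_p(\tau)$, so that
\begin{align*}
2\psi\,\varrho(\bar x_p)=2|e^{N_p\tau}\bar x_p|^2=\psi\,(\varrho(\bar x_p)-\varrho(0)).
\end{align*}
Hence $\varrho=-\varrho(0)$ at every minimizer, and so on all of $\sB_p$. Evaluation at the origin gives $\varrho\equiv0$, a contradiction.

Second, suppose that $\sB_p$ is a line that misses the origin. On it, $\varrho(x)=x'Cx$ for a constant symmetric $C$. By \eqref{eq:tangent}, the matrix $e^{N_p'\tau}e^{N_p\tau}-\psi(\tau)C$ is nonnegative and singular for all real $\tau$. Its determinant is entire in $\tau$, and so vanishes identically. At a complex zero of $\psi$, however, that determinant equals one. This is again a contradiction, and the claim follows.

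Thus $y^0(\tau)=e^{N\tau}\bar y$ for a fixed $\bar y$, at which $\bfg\ne0$, $\det w_p=0$, and $\cE_p\ne0$. By \eqref{eq:signal} and \eqref{eq:outputs}, $q_\kappa(y^0(\tau))$ and $b'y^0(\tau)$ are nonzero constant multiples of $G_s(\tau)$ and $F_s(\tau)$ respectively, for one $s\in\R^d$. As $\kappa_1\ge\kappa$ and $\kappa_2>\kappa$, \eqref{eq:square} and \eqref{eq:by} give
\begin{align*}
e^{\kappa t}z\to q_\kappa(y^0(\tau)),\qquad
e^{\kappa t/2}\,b'y_*\to b'y^0(\tau)
\end{align*}
for every $\tau$. Substitution in \eqref{eq:Schur} yields (c), with $\lambda=\kappa+\sum_j\nu_{p(j)}\le2\tr\Lambda$. This completes the proof of assertion 2).
\hfill$\blacksquare$

\end{document}
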